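\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\jx}{\langle x\rangle}
\DeclareMathOperator{\Var}{Var}

\title{Necessary and sufficient conditions for exponential convergence\\ of Stein variational gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
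\maketitle

\begin{abstract}
Stein variational gradient descent approximates a target distribution by particles that interact through a kernel. We ask for which kernels and targets its mean-field limit converges exponentially fast. For weighted Mat\'ern kernels with a regular weight we give a necessary and sufficient condition, valid in every dimension, with explicit two-sided bounds on the rate. For the kernel proposed by Duncan, N\"usken and Szpruch the condition is the ordinary Poincar\'e inequality, and with a suitable bandwidth the rate bounds contain no dimensional factor. Other weights give exponential convergence for polynomially decaying targets, where earlier global results required Gaussian tails. We also determine all continuous kernels that satisfy the Stein-Poincar\'e inequality: there are none in dimension two or higher, and in dimension one they are those that dominate a multiple of one explicit kernel. Finally, we find the critical exponent in the entropy-dissipation inequality for lighter weights.
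\end{abstract}

\section{Introduction}

A posterior density $\pi\propto e^{-V}$ on $\R^d$ is usually accessible only through $V$ and its gradient. Stein variational gradient descent (SVGD), due to \citet{liu2016}, uses this information to transport an ensemble of particles towards $\pi$, along a velocity field taken from the reproducing kernel Hilbert space (RKHS) of a kernel $k$. For large ensembles the particle density is described by the Stein PDE \citep{liu2017,lu2019}
\begin{equation}\label{eq:pde}
\partial_t\rho_t+\nabla\cdot(\rho_tv_t)=0,\qquad v_t(x)=-\int k(x,y)\,\nabla\frac{\rho_t}{\pi}(y)\dd\pi(y).
\end{equation}
Formally, the divergence $\KL(\rho)=\int\log(\rho/\pi)\dd\rho$ is dissipated at a rate given by the Stein-Fisher information
\begin{equation}\label{eq:E}
I(\rho)=\E(\rho/\pi),\qquad \E(\phi)=\iint\nabla\phi(x)\cdot k(x,y)\nabla\phi(y)\dd\pi(x)\dd\pi(y).
\end{equation}

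\citet{duncan2023} studied how the speed of convergence depends on $k$. They showed formally that exponential decay follows from uniform convexity of $\KL$ along the geodesics of the Stein geometry, or from the \emph{Stein-log-Sobolev inequality}
\begin{equation}\label{eq:slsi}
\lambda\,\KL(\rho)\le I(\rho).
\end{equation}
They identified convexity at the single point $\pi$ with the \emph{Stein-Poincar\'e inequality} $\lambda\Var_\pi\phi\le\E(\phi)$. They proved that the latter fails for differentiable kernels satisfying an integrability condition, and that for $d=1$ it holds for
\begin{equation}\label{eq:dns}
k(x,y)=\pi(x)^{-1/2}e^{-|x-y|}\pi(y)^{-1/2},\qquad\text{provided that}\quad \inf\big(V''+\tfrac12(V')^2\big)>0 .
\end{equation}
Higher dimensions, and initial conditions far from $\pi$, were left open. In this paper we replace the sufficient condition \eqref{eq:dns} by a necessary and sufficient one. It applies in every dimension and to general weights, and it governs the nonlinear equation \eqref{eq:pde} for all initial conditions of finite entropy.

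\subsection{Previous work}

The closest result is that of \citet{carrillo2024}, who gave the first proof of \eqref{eq:slsi}. They assume $V\ge V_0-C$ for a strictly convex quadratic $V_0$ and use the kernel $e^{V(x)-V_0(x)/2}H(x-y)e^{V(y)-V_0(y)/2}$ with $\hat H(\xi)\asymp(1+|\xi|^2)^{-1}$. They interpret $I$ as a squared $H^{-1}$-norm, bound it below by a weighted $L^2$-distance using the Fourier transform, and construct a weak solution that decays exponentially. We adopt their $H^{-1}$ viewpoint and their passage from $L^2$ to $\KL$. Their weight agrees with the one in \eqref{eq:dns} only for Gaussian targets. They ask for sharp conditions for \eqref{eq:slsi}, leave a range of kernel regularities undecided, and conjecture that polynomial weights never give an inequality
\begin{equation}\label{eq:loj}
\KL(\rho)^\alpha\le C\,I(\rho),\qquad\alpha\ge1 .
\end{equation}
\citet{carrillo2026} treat the limit of vanishing bandwidth, again under a Gaussian tail bound in the weighted case.

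On the torus, \citet{chizat2026} prove well-posedness and exponential decay for the Coulomb kernel, and local algebraic rates for smoother Riesz kernels. \citet{korba2020} discuss \eqref{eq:slsi} and obtain averaged bounds on $I$. Kernels built from the inverse of the Langevin generator are studied by \citet{chewi2020} and \citet{teolis2026}; evaluating them requires spectral information on that generator.

Our main estimate belongs to the family of weighted Poincar\'e-Lions inequalities, which bound a variance by a negative Sobolev norm of the gradient. In kinetic theory these are proved through Witten Laplacians or by solving a divergence equation \citep{carrapatoso2022,dietert2022,brigati2024}, and our duality argument is in that tradition. What is needed here is a version with two unrelated measures and with matching upper and lower bounds.

\subsection{Our contribution}

\begin{itemize}
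\item For kernels $a(x)G_\sigma(x-y)a(y)$, with $G_\sigma$ the Green function of $1-\sigma^2\Delta$, we show that the Stein-Poincar\'e inequality, the inequality \eqref{eq:slsi} and exponential convergence of \eqref{eq:pde} are equivalent. They hold exactly when $\inf a^2\pi>0$ and a classical weighted Poincar\'e inequality is satisfied (Theorem \ref{thm:main}).
\item For $a=\pi^{-1/2}$ and suitable $\sigma$, the rate is determined by the Poincar\'e constant of $\pi$, up to an absolute factor (Corollary \ref{cor:dns}). An explicit weight covers every target with $\pi(x)\le C(1+|x|)^{-d-\varepsilon}$ (Corollary \ref{cor:heavy}). In both cases \emph{every} weak solution with finite initial entropy decays exponentially.
\item We classify the continuous kernels that satisfy the Stein-Poincar\'e inequality, for every target (Theorem \ref{thm:cont}). In dimension one, the smallest of them makes $\KL$ uniformly convex along smooth geodesics (Proposition \ref{prop:convex}).
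\item For potentials of quadratic growth, the conjecture on polynomial weights is true for $\alpha<2$ and false for $\alpha=2$. This gives a kernel, independent of the target, with $\KL(\rho_t)\le C/t$ (Theorem \ref{thm:light}).
\end{itemize}

Section \ref{sec:prelim} fixes the setting. Section \ref{sec:main} contains the main theorem. Sections \ref{sec:reg} and \ref{sec:tails} examine smoother kernels and lighter weights, and Section \ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Assumptions and preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\jx=(1+|x|^2)^{1/2}$ and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. Measures are identified with their densities, and integrals without a measure are Lebesgue integrals over $\R^d$. For $R\ge1$ we put $\chi_R=\chi(\cdot/R)$, where $\chi\in C_c^\infty(B_2;[0,1])$ equals $1$ on $B_1$. By $\omega_n$ we denote even, nonnegative mollifiers supported in $B_{1/n}$. Constants $C$ may change from line to line.

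\begin{assumption}\label{ass:V}
The target is a probability density $\pi=Z^{-1}e^{-V}$ with $V\in C^2(\R^d)$.
\end{assumption}

This is assumed throughout. For a probability density $\rho$ we write $f=\rho/\pi$. With $\Phi(r)=r\log r-r+1$ we have
\begin{equation}\label{eq:chi}
\KL(\rho)=\int\Phi(f)\dd\pi\le\Var_\pi f .
\end{equation}
Let $\D$ be the space of smooth functions with compactly supported gradient. The \emph{Stein-Poincar\'e constant} is\footnote{\citet{duncan2023} test only with centred functions in $C_c^\infty$. Under Assumption \ref{ass:U} this gives the same constant: replace $\phi$ by $\chi_R(\phi-c_R)$ with a centring constant $c_R$, and use \eqref{eq:cutoff}. Our counterexamples for continuous kernels in $d\ge2$ also belong to their class.}
\[
\lambda_k=\inf\{\E(\phi):\ \phi\in\D,\ \Var_\pi\phi=1\}.
\]
We use the Lions-Ne\v{c}as lemma \citep[see][]{amrouche2015}: if $B$ is a ball, $u\in L^1(B)$ and $\nabla u\in H^{-1}(B)$, then $u\in L^2(B)$ and
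\begin{equation}\label{eq:necas}
\|u\|_{L^2(B)}\le C_B\big(\|\nabla u\|_{H^{-1}(B)}+\|u\|_{L^1(B)}\big).
\end{equation}

\subsection{Kernels and solutions}

A \emph{continuous kernel} is a continuous, symmetric, positive semi-definite function on $\R^d\times\R^d$. Its RKHS is denoted by $\Hk$. A \emph{weighted Mat\'ern kernel} has the form
\begin{equation}\label{eq:kernel}
k(x,y)=a(x)G_\sigma(x-y)a(y),\qquad \hat G_\sigma(\xi)=(1+\sigma^2|\xi|^2)^{-1},
\end{equation}
with $\sigma>0$ and $0<a\in C^2(\R^d)$. For $d=1$ we have $G_\sigma(x)=e^{-|x|/\sigma}/(2\sigma)$, so \eqref{eq:dns} is of this form up to a factor $2$. For $d\ge2$, $G_\sigma$ has a Coulomb singularity; Section \ref{sec:reg} shows that a singularity cannot be avoided. We encode the weight by
\[
m=a\pi,\qquad \mu=m^2=e^{-U}.
\]
The weight $a=\pi^{-1/2}$ corresponds to $\mu=\pi$. In general $\mu$ may have infinite mass.

\begin{assumption}\label{ass:U}
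We have $|\nabla^2U|\le C(1+|\nabla U|)$ and $\int\jx^{-2}\dd\mu<\infty$.
\end{assumption}

The first condition ensures that there is a smallest $M\in[0,\infty)$ such that
\begin{equation}\label{eq:M}
Q:=\nabla^2U+\big(\tfrac14|\nabla U|^2-\tfrac12\Delta U\big)\mathrm{Id}\ \ge\ -M\,\mathrm{Id}.
\end{equation}
For $d=1$ and $\mu=\pi$, the condition in \eqref{eq:dns} reads $\inf Q>0$. The second part of Assumption \ref{ass:U} gives
\begin{equation}\label{eq:cutoff}
\|\nabla\chi_R\|_\mu\to0\qquad\text{as }R\to\infty .
\end{equation}

For the kernel \eqref{eq:kernel}, $\Hk^d$ consists of the fields $aw$ with $w\in H^1(\R^d;\R^d)$, with norm $\|w\|_\sigma=(\|w\|_{L^2}^2+\sigma^2\|\nabla w\|^2_{L^2})^{1/2}$. The form \eqref{eq:E} is the squared dual norm of $m\nabla\phi$. We extend it to $f\in L^1_{\rm loc}$ by
\begin{equation}\label{eq:dual}
\E(f)^{1/2}=\sup\Big\{\int f\,\nabla\cdot(mz):\ z\in C^1_c(\R^d;\R^d),\ \|z\|_\sigma\le1\Big\}.
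\end{equation}
Since $1/m\in C^1$, \eqref{eq:necas} implies
\begin{equation}\label{eq:local}
\|f\|_{L^2(B)}\le C_B\big(\E(f)^{1/2}+\|f\|_{L^1(B)}\big).
\end{equation}
If $I(\rho)=\E(f)$ is finite, the velocity in \eqref{eq:pde} is $v=aw$, where $w\in H^1$ is determined by
\begin{equation}\label{eq:w}
\langle w,z\rangle_\sigma=\int f\,\nabla\cdot(mz)\qquad\text{for all }z\in C_c^1 .
\end{equation}
Then $\|w\|_\sigma^2=I(\rho)$. By \eqref{eq:local}, the identity \eqref{eq:w} extends to compactly supported $z\in H^1$, and the flux $\rho v=fmw$ satisfies $\|\rho v\|_{L^1(B)}\le C_B(1+I(\rho))$.

\begin{definition}\label{def:sol}
For the kernel \eqref{eq:kernel}, a \emph{weak solution} of \eqref{eq:pde} is a narrowly continuous family of probability densities $(\rho_t)_{t\ge0}$ such that $\int_0^tI(\rho_s)\dd s<\infty$ and
\begin{equation}\label{eq:ce}
\int\phi\dd\rho_t-\int\phi\dd\rho_0=\int_0^t\!\!\int\nabla\phi\cdot v_s\dd\rho_s\dd s
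\end{equation}
for all $t\ge0$ and $\phi\in\D$. It is \emph{dissipative} if
\begin{equation}\label{eq:edi}
\KL(\rho_t)+\int_0^t\|v_s\|_{\Hk^d}^2\dd s\le\KL(\rho_0)\qquad\text{for all }t\ge0 .
\end{equation}
For a continuous kernel we only prove lower bounds on $\KL(\rho_t)$. There we admit as a dissipative solution any family of probability measures satisfying \eqref{eq:ce} and \eqref{eq:edi} with some $v\in L^2_{\rm loc}([0,\infty);\Hk^d)$.
\end{definition}

\section{Exponential convergence for weighted Mat\'ern kernels}\label{sec:main}

Two constants in $(0,\infty]$, neither of which involves $G_\sigma$, turn out to govern the dynamics:
\[
A=\sup_{\R^d}\frac{\pi}{\mu}=\sup_{\R^d}\frac1{a^2\pi},\qquad
P=\sup\Big\{\Var_\pi\phi:\ \phi\in\D,\ \int|\nabla\phi|^2\dd\mu\le1\Big\}.
\]
The first controls rapidly oscillating perturbations of $\pi$, and the second controls slowly varying ones. The next assumption is needed only for statements about \emph{all} weak solutions.

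\begin{assumption}\label{ass:tame}
Either $\nabla U$ is bounded, or $\mu$ is a multiple of a probability measure that satisfies a Poincar\'e inequality.
\end{assumption}

\begin{theorem}\label{thm:main}
Let $d\ge1$, and let $k$ be a weighted Mat\'ern kernel satisfying Assumption \ref{ass:U}.
\begin{enumerate}
\item The Stein-Poincar\'e constant satisfies
\begin{equation}\label{eq:main}
\max\{\sigma^2A,\,P\}\ \le\ \frac1{\lambda_k}\ \le\ \sigma^2A+(1+\sigma^2M)P\ =:\ \frac1{\lambda_*}.
\end{equation}
If $\lambda_*>0$, then $\lambda_*\KL(\rho)\le\lambda_*\Var_\pi(\rho/\pi)\le I(\rho)$ for every probability density $\rho$.
\item The following are equivalent:
\begin{enumerate}
\item $A$ and $P$ are finite.
\item $\lambda_k>0$.
\item The inequality \eqref{eq:slsi} holds for some $\lambda>0$ and all probability densities.
\item There are $C,c>0$ such that every $\rho_0$ with $\KL(\rho_0)<\infty$ is the initial value of a dissipative weak solution with $\KL(\rho_t)\le Ce^{-ct}\KL(\rho_0)$ for all $t\ge0$.
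\end{enumerate}
\item If these conditions and Assumption \ref{ass:tame} hold, then every weak solution with $\KL(\rho_0)<\infty$ satisfies $\KL(\rho_t)\le e^{-\lambda_*t}\KL(\rho_0)$.
\end{enumerate}
\end{theorem}

By \eqref{eq:main}, $\lambda_*\ge\lambda_k/(2+\sigma^2M)$. For these kernels, therefore, a bound at equilibrium already gives a global rate, and convexity away from $\pi$ is not needed.

The proof has four ingredients, all established in Appendix \ref{app:main}. The first splits a function into a part with finite Dirichlet energy and a square-integrable part.

\begin{lemma}[Splitting]\label{lem:split}
Let Assumption \ref{ass:U} hold, and let $f\in L^1_{\rm loc}$ be bounded below with $\E(f)<\infty$. Then $f=g+h$ with $g\in H^1_{\rm loc}$ and
\[
\frac{\|\nabla g\|_\mu^2}{1+\sigma^2M}+\frac{\|h\|_\mu^2}{\sigma^2}\le\E(f).
\]
\end{lemma}

\begin{proposition}[Existence]\label{prop:exist}
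For every weighted Mat\'ern kernel and every $\rho_0$ with $\KL(\rho_0)<\infty$ there is a dissipative weak solution starting from $\rho_0$.
\end{proposition}

\begin{proposition}[Entropy identity]\label{prop:identity}
Under Assumptions \ref{ass:U} and \ref{ass:tame}, every weak solution with $\KL(\rho_0)<\infty$ satisfies $\KL(\rho_t)+\int_0^tI(\rho_s)\dd s=\KL(\rho_0)$ for all $t\ge0$.
\end{proposition}

\begin{lemma}[Slow solutions]\label{lem:slow}
Let $k$ be a continuous or a weighted Mat\'ern kernel. Let $T>0$ and $\theta\in(0,1)$ satisfy $T\lambda_k<2(1-\theta)^2$. Then there is a centred $\phi\in\D$ such that, for all small $\varepsilon>0$, every dissipative solution with $\rho_0=(1+\varepsilon\phi)\pi$ has $\KL(\rho_T)>\theta^2\KL(\rho_0)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
1. Since $\|z\|_{L^2}\le\|z\|_\sigma$, we have $\E(\phi)\le\|\nabla\phi\|_\mu^2$, and so $P\le1/\lambda_k$. Next, let $\eta\in C_c^\infty$ and $\phi_n=\eta\cos(nx_1)$, and write
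\begin{equation}\label{eq:osc}
m\nabla\phi_n=\nabla(m\phi_n)-\phi_n\nabla m .
\end{equation}
The last term has fixed compact support and tends to zero weakly in $L^2$, hence strongly in $H^{-1}$. The first term has dual norm at most $\sigma^{-1}\|\phi_n\|_\mu$, because $\|\nabla\cdot z\|_{L^2}\le\|\nabla z\|_{L^2}$. By the Riemann-Lebesgue lemma, $\|\phi_n\|_\mu^2\to\frac12\|\eta\|_\mu^2$ and $\Var_\pi\phi_n\to\frac12\|\eta\|_\pi^2$. Thus $\sigma^2\lambda_k\|\eta\|_\pi^2\le\|\eta\|_\mu^2$ for all $\eta$, which means $\sigma^2A\le1/\lambda_k$.

For the upper bound, let $A$ and $P$ be finite. The inequality $\Var_\pi g\le P\|\nabla g\|_\mu^2$ extends from $\D$ to $H^1_{\rm loc}$. Indeed, it passes to compactly supported $g$ by mollification, to bounded $g$ by considering $\chi_Rg$ and using \eqref{eq:cutoff}, and to general $g$ by truncation. At each step Fatou's lemma applies to $\Var_\pi g=\frac12\iint(g(x)-g(y))^2\dd\pi(x)\dd\pi(y)$. For $f=g+h$ as in Lemma \ref{lem:split}, the Cauchy-Schwarz inequality now gives
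\[
(\Var_\pi f)^{1/2}\le P^{1/2}\|\nabla g\|_\mu+A^{1/2}\|h\|_\mu\le\lambda_*^{-1/2}\E(f)^{1/2}.
\]
Apply this to $f\in\D$ and to $f=\rho/\pi$, and recall \eqref{eq:chi}.

2. Part 1 gives (a)$\Leftrightarrow$(b) and (a)$\Rightarrow$(c). For centred $\phi\in\D$ and $\rho=(1+\varepsilon\phi)\pi$ we have $I(\rho)=\varepsilon^2\E(\phi)$ and $\KL(\rho)=\frac12\varepsilon^2\Var_\pi\phi+O(\varepsilon^3)$, so (c)$\Rightarrow$(b). Lemma \ref{lem:slow}, with $\theta=\frac12$ and $Ce^{-cT}\le\frac14$, gives (d)$\Rightarrow$(b).

Assume (a) and take a solution from Proposition \ref{prop:exist}. By part 1 and \eqref{eq:edi}, $\lambda_*\int_0^\infty\KL(\rho_t)\dd t\le\KL(\rho_0)$. Hence $\KL(\rho_{t_1})\le\frac12\KL(\rho_0)$ for some $t_1\in[2/\lambda_*,4/\lambda_*]$. Restart from $\rho_{t_1}$ and repeat. The concatenation is a dissipative weak solution with $\KL(\rho_t)\le2^{1-\lambda_*t/4}\KL(\rho_0)$, which proves (d).

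3. Combine part 1, Proposition \ref{prop:identity} and Gronwall's lemma.
\end{proof}

If $\mu$ is finite and satisfies a Poincar\'e inequality, the argument for the upper bound, with variances taken under the normalisation of $\mu$, shows that
\begin{equation}\label{eq:muP}
\min_{c\in\R}\|f-c\|_\mu\le C\,\E(f)^{1/2}\qquad\text{for all }0\le f\in L^1_{\rm loc}.
\end{equation}

\begin{remark}[Other profiles]\label{rem:profile}
Replacing $G_\sigma$ by an even $H$ with $\hat H(\xi)\asymp(1+|\xi|^2)^{-1}$ replaces $\|\cdot\|_\sigma$ by an equivalent Hilbert norm. This changes $\E$ by bounded factors and does not affect the proofs of Propositions \ref{prop:exist} and \ref{prop:identity} or Lemma \ref{lem:slow}. Theorem \ref{thm:main} therefore persists with other constants. The kernels and tail condition of \citet{carrillo2024} correspond to Gaussian $\mu$ and $A<\infty$, in which case $P<\infty$ is automatic.
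\end{remark}

\subsection{The choice of the weight}

We begin with the weight in \eqref{eq:dns}. Let $C_P\in(0,\infty]$ be the Poincar\'e constant of $\pi$.

\begin{corollary}\label{cor:dns}
Let $a=\pi^{-1/2}$ and $|\nabla^2V|\le C(1+|\nabla V|)$. For every $d$ and $\sigma$, the conditions in Theorem \ref{thm:main} hold if and only if $C_P<\infty$. If $C_P<\infty$, $-\ell\,\mathrm{Id}\le\nabla^2V\le\ell\,\mathrm{Id}$ and $\sigma^2\le1/(\ell(d+2))$, then
\[
\frac{2}{3C_P}\le\lambda_k\le\frac1{C_P},\qquad \KL(\rho_t)\le e^{-2t/(3C_P)}\KL(\rho_0)
\]
for every weak solution with finite initial entropy.
\end{corollary}

\begin{proof}
Here $\mu=\pi$, $A=1$ and $P=C_P$, and Assumption \ref{ass:tame} holds if $C_P<\infty$. Diagonalising $\nabla^2V$ in \eqref{eq:M} gives $M\le\ell d/2$. The Cram\'er-Rao inequality gives $1\le\Var_\pi(x_1)\int\partial_1^2V\dd\pi\le C_P\ell$. Hence $1/\lambda_*\le C_P(1+\sigma^2\ell(d+2)/2)\le\frac32C_P$.
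\end{proof}

For overdamped Langevin dynamics, an estimate of this form is equivalent to the stronger logarithmic Sobolev inequality \citep[Chapter 5]{bakry2014}. Multiplying $k$ by a constant rescales time, so our rates refer to the normalisations $\int G_\sigma=\int\pi=1$. For the same reason, $Z$ enters the dynamics only through the unit of time.

\begin{example}[The bandwidth scale is sharp]
Let $\pi$ be the standard Gaussian, $a=\pi^{-1/2}$ and $d\ge3$. Then
\[
1+\tfrac14\sigma^2(d-2)\le1/\lambda_k\le1+\tfrac12\sigma^2d .
\]
The upper bound is \eqref{eq:main} with $A=P=1$ and $M=d/2-1$. For the lower bound, test with $\chi_Rx_1$ and let $R\to\infty$. By Plancherel's theorem, $\lambda_k\le\mathbb E(1+\sigma^2|\xi|^2)^{-1}$ with $\xi\sim\mathcal N(0,\frac14\mathrm{Id})$. Now apply Jensen's inequality to the concave function $r\mapsto r/(r+\sigma^2)$, using $\mathbb E|\xi|^{-2}=4/(d-2)$.
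\end{example}

A larger weight compensates for heavy tails, whatever the shape of the target.

\begin{corollary}\label{cor:heavy}
Suppose that $\pi\le C\jx^{-d-\varepsilon}$ for some $\varepsilon>0$, and let $a=\jx^{1-(d+\varepsilon)/2}/\pi$. Then $\lambda_*>0$, and every weak solution with finite initial entropy satisfies $\KL(\rho_t)\le e^{-\lambda_*t}\KL(\rho_0)$.
\end{corollary}

\begin{proof}
We have $\mu=\jx^{2-d-\varepsilon}$, so Assumptions \ref{ass:U} and \ref{ass:tame} hold and $A<\infty$. For all $d\ge1$ and $\varepsilon>0$, the probability measure $\nu\propto\jx^{-d-\varepsilon}$ satisfies the Hardy-Poincar\'e inequality $\Var_\nu\phi\le C\int\jx^2|\nabla\phi|^2\dd\nu$ \citep{bonforte2010,huguet2024}. As $\Var_\pi\phi\le C\Var_\nu\phi$, we get $P<\infty$.
\end{proof}

\section{The regularity of the kernel}\label{sec:reg}

We now turn to continuous kernels, the class considered by \citet{duncan2023}. For $d=1$, let $F$ be the distribution function of $\pi$ and put
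\[
k_\pi(x,y)=\frac{F(\min\{x,y\})\,\big(1-F(\max\{x,y\})\big)}{\pi(x)\pi(y)} .
\]

\begin{theorem}\label{thm:cont}
Let $k$ be a continuous kernel and $\lambda>0$. Then $\lambda_k\ge\lambda$ if and only if $d=1$ and $k-\lambda k_\pi$ is positive semi-definite. If $d\ge2$, then \eqref{eq:loj} fails for every $\alpha$, and the conclusion of Lemma \ref{lem:slow} holds for all $T>0$ and $\theta\in(0,1)$.
\end{theorem}

\begin{proof}See Appendix \ref{app:reg}.\end{proof}

The theorem assumes no differentiability, growth bound or translation invariance. In particular, when $d\ge2$, no continuous reweighting of the kernels $\exp(-|x-y|^p)$, $0<p\le2$, gives a uniform exponential rate. The order of $G_\sigma$ is also critical, in every dimension.

\begin{proposition}\label{prop:smooth}
Let $k(x,y)=a(x)H(x-y)a(y)$, where $a\in C^1$ and $\hat H$ is bounded, even and nonnegative, with $\hat H(\xi)=o(|\xi|^{-2})$ as $|\xi|\to\infty$. Then $\lambda_k=0$, and \eqref{eq:loj} fails for every $\alpha$.
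\end{proposition}

\begin{proof}See Appendix \ref{app:reg}.\end{proof}

For Gaussian targets, \citet[Theorem 1.4, (F1)]{carrillo2024} obtain failure when $\hat H\le C(1+|\xi|^2)^{-r}$ with $r>1+d/2$. Proposition \ref{prop:smooth} covers all $r>1$. On the torus, the corresponding loss of coercivity is visible in the comparison of $I$ with a negative Sobolev norm in \citet{chizat2026}.

\subsection{Geodesic convexity in one dimension}

\citet[Section 5]{duncan2023} derived the geodesic equations
\begin{equation}\label{eq:geo}
\partial_t\rho+\nabla\cdot(\rho v)=0,\qquad\partial_t\Psi+v\cdot\nabla\Psi=0,\qquad v=\int k(\cdot,y)\nabla\Psi(y)\dd\rho(y),
\end{equation}
and left open whether $\KL$ can be uniformly convex along their solutions. For $k_\pi$ it is, without any convexity of $V$.

\begin{proposition}\label{prop:convex}
Let $d=1$ and $k=k_\pi$. Let $(\rho_t,\Psi_t)$ solve \eqref{eq:geo}, with $\rho_t/\pi>0$ and $\Psi_t$ smooth as functions of $t$ and $q=F(x)\in[0,1]$. Then
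\[
\frac{\mathrm d^2}{\mathrm dt^2}\KL(\rho_t)=\frac12\|v_t\|^2_{\Hk}+\frac12\int(v_t'-V'v_t)^2\dd\rho_t .
\]
\end{proposition}

\begin{proof}See Appendix \ref{app:reg}.\end{proof}

The proof reduces \eqref{eq:geo} to the Hunter-Saxton equation, whose geodesic interpretation is classical \citep[see][]{lenells2007}.

\section{The tails of the kernel}\label{sec:tails}

By Theorem \ref{thm:main}, exponential convergence requires $a\ge c\,\pi^{-1/2}$. The next result describes what remains for smaller weights.

\begin{theorem}\label{thm:light}
Suppose that $\nabla^2V$ is bounded and $x\cdot\nabla V(x)\ge c|x|^2-C$ for some $c>0$.
\begin{enumerate}
\item For the kernel \eqref{eq:kernel} with $a=\pi^{-\gamma}$, $0<\gamma<\frac12$, the inequality \eqref{eq:loj} holds for $2-2\gamma<\alpha<2$.
\item For the kernel \eqref{eq:kernel} with $a=\jx^\beta$, $\beta>\frac d2+2$, it holds for $\alpha=2$.
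\item Let $|k(x,y)|\le a(x)H(x-y)a(y)$, where $H\in L^1_{\rm loc}$ and $a=\jx^\beta\pi^{-\gamma}$ with $\beta\ge0$ and $0\le\gamma<\frac12$. Then \eqref{eq:loj} fails for $\alpha<2-2\gamma$.
\end{enumerate}
In cases 1 and 2, every weak solution with finite initial entropy satisfies $\KL(\rho_t)\le Ct^{-1/(\alpha-1)}$, with $C$ independent of $\rho_0$.
\end{theorem}

\begin{proof}See Appendix \ref{app:tails}.\end{proof}

For these targets, part 3 with $\gamma=0$ proves the conjecture of \citet{carrillo2024} on polynomial weights for all $\alpha<2$, including \eqref{eq:slsi} itself. Part 2 disproves it for $\alpha=2$.\footnote{Theorem 1.4, (F2), of that preprint asserts failure for all $\alpha\ge1$ when $H\in L^r$ and $\beta<(2-\frac1{2r})d+1$. For $\alpha=2$ this range overlaps with part 2, so it cannot hold in full as printed. The counterexample to the conjecture does not depend on the overlap, since one may take $\beta\ge2d+1$.}

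\section{Conclusions}\label{sec:concl}

Exponential convergence of mean-field SVGD with a weighted Mat\'ern kernel is decided by the pointwise ratio $A$ and the weighted Poincar\'e constant $P$. The kernel \eqref{eq:dns}, extended to $\R^d$ as a Green function, is critical in two respects: neither a profile with faster Fourier decay nor a weight of smaller order can replace it.

Several questions remain. We have not proved uniqueness of weak solutions, and we do not know whether Proposition \ref{prop:identity} holds without Assumption \ref{ass:tame}. All results concern the mean-field equation. For $d\ge2$ a particle method must regularise the kernel or otherwise handle its singularity, and Theorem \ref{thm:cont} shows that any continuous regularisation loses the uniform exponential rate. It would be useful to quantify this loss in terms of the number of particles.

\appendix

\section{Proofs for Section \ref{sec:main}}\label{app:main}

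\begin{proof}[Proof of Lemma \ref{lem:split}]
Put $\kappa=1+\sigma^2M$ and $L=\Delta-\nabla U\cdot\nabla$.

\emph{Step 1: test fields.} For $\psi\in C_c^\infty$ let $z=m\nabla\psi$, so that $\nabla\cdot(mz)=\mu L\psi$. The integrated Bochner identity \citep{bakry2014} reads
\[
\|L\psi\|_\mu^2=\int\big(|\nabla^2\psi|^2+\nabla\psi\cdot\nabla^2U\nabla\psi\big)\dd\mu ,
\]
where $|\nabla^2\psi|$ is the Frobenius norm. For $u\in C_c^\infty$, expanding $\nabla(mu)=m(\nabla u-\frac12u\nabla U)$ and integrating the mixed term by parts gives
\[
\|\nabla u\|_\mu^2=\|\nabla(mu)\|_{L^2}^2+\int\big(\tfrac14|\nabla U|^2-\tfrac12\Delta U\big)u^2\dd\mu .
\]
Summing over $u=\partial_i\psi$, we find $\|L\psi\|_\mu^2=\|\nabla z\|_{L^2}^2+\int z\cdot Qz$. By \eqref{eq:M} and \eqref{eq:dual},
\[
\Big|\int fL\psi\dd\mu\Big|^2\le\E(f)\|z\|_\sigma^2\le\E(f)\big(\sigma^2\|L\psi\|_\mu^2+\kappa\|\nabla\psi\|_\mu^2\big).
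\]

\emph{Step 2: duality.} View $\int fL\psi\dd\mu$ as a linear functional of the pair $(L\psi,\nabla\psi)$. The Hahn-Banach and Riesz theorems give $h\in L^2(\mu)$ and $Y\in L^2(\mu;\R^d)$ with $\sigma^{-2}\|h\|_\mu^2+\kappa^{-1}\|Y\|_\mu^2\le\E(f)$, such that $g=f-h$ satisfies
\[
\int gL\psi\dd\mu=-\int Y\cdot\nabla\psi\dd\mu\qquad\text{for all }\psi\in C_c^\infty .
\]
Equivalently, $\Delta(\mu g)=\nabla\cdot(\mu Y-\mu g\nabla U)$. By \eqref{eq:local}, $g\in L^2_{\rm loc}$, so the right-hand side lies in $H^{-1}_{\rm loc}$. Elliptic regularity gives $g\in H^1_{\rm loc}$. Consequently $\int\nabla g\cdot\nabla\psi\dd\mu=\int Y\cdot\nabla\psi\dd\mu$ for all compactly supported $\psi\in H^1$.

\emph{Step 3: the energy of $g$.} Fix $c\in\R$, put $y=(c-g)_+$ and take $\psi=\chi_R^2y$. Note that $\nabla y=-\mathbf 1_{\{g<c\}}\nabla g$, and that $\nabla\psi=0$ almost everywhere on $\{g\ge c\}$. With $s_R=\|\chi_R\nabla y\|_\mu$ and $\delta_R=\|y\nabla\chi_R\|_\mu$ we obtain
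\[
s_R^2\le2\delta_Rs_R+\|Y\|_\mu(s_R+2\delta_R).
\]
Since $0\le y\le(c-\inf f)_++|h|$, \eqref{eq:cutoff} gives $\delta_R\to0$. Hence $\|\mathbf 1_{\{g<c\}}\nabla g\|_\mu\le\|Y\|_\mu$. Letting $c\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exist}]
We mollify the kernel on both sides and absorb the drift term locally; compare the estimates in \citet{carrillo2026}.

\emph{Step 1: a regularised equation.} Let $Sv=\nabla\cdot v-v\cdot\nabla V$ and $J_nz=a\chi_n(\omega_n*z)$. The operator $J_n$ maps $H^1$ boundedly into the $C^2$ fields supported in $\overline{B_{2n}}$. For a probability measure $\rho$, define $w^n[\rho]\in H^1$ by
\[
\langle w^n[\rho],z\rangle_\sigma=\int SJ_nz\dd\rho\qquad\text{for all }z\in H^1,
\]
and set $v^n[\rho]=J_nw^n[\rho]$. Since $\|SJ_nz\|_{C^1}\le C_n\|z\|_\sigma$, the map $X\mapsto v^n[X_\#\rho_0]\circ X$ is bounded and Lipschitz on $\mathrm{id}+C_b(\R^d;\R^d)$. So the equation $\dot X_t=v^n[(X_t)_\#\rho_0]\circ X_t$, $X_0=\mathrm{id}$, has a global solution, which is a flow of diffeomorphisms. Write $\rho^n_t=(X_t)_\#\rho_0$, $w^n_t=w^n[\rho_t^n]$ and $v_t^n=J_nw_t^n$. By Liouville's formula, $\frac{\mathrm d}{\mathrm dt}\log(\rho_t^n/\pi)(X_t)=-(Sv^n_t)(X_t)$ holds $\rho_0$-almost everywhere. Integrating gives
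\begin{equation}\label{eq:edin}
\KL(\rho^n_t)+\int_0^t\|w^n_s\|_\sigma^2\dd s=\KL(\rho_0).
\end{equation}

\emph{Step 2: a local $L^2$-bound.} Fix a ball $B$, and let $n$ be so large that $\chi_n=1$ within distance $1$ of $B$. Constants below do not depend on $n$ or $t$. The smooth nonnegative function $u^n=\omega_n*(a\rho^n)$ satisfies $\|u^n\|_{L^1(B)}\le C$. Choose $p\in(2,\infty)$ with $H^1\subset L^p$. H\"older's inequality and interpolation between $L^1$ and $L^2$ give
\begin{equation}\label{eq:interp}
\int_Bu^n|z|\le C\|u^n\|_{L^2(B)}^{2/p}\|z\|_\sigma\qquad\text{for all }z\in H^1 .
\end{equation}
For $z\in C_c^1(B;\R^d)$, the definition of $w^n$ becomes
\[
\langle w^n,z\rangle_\sigma=\int u^n\,\nabla\cdot z-\frac12\int\big(\omega_n*(a\rho^n\nabla U)\big)\cdot z ,
\]
and $|\omega_n*(a\rho^n\nabla U)|\le Cu^n$ on $B$. Thus $\|\nabla u^n\|_{H^{-1}(B)}\le C(\|w^n\|_\sigma+\|u^n\|_{L^2(B)}^{2/p})$. As $2/p<1$, \eqref{eq:necas} and Young's inequality yield
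\begin{equation}\label{eq:un}
\|u^n_t\|_{L^2(B)}\le C(1+\|w^n_t\|_\sigma).
\end{equation}

\emph{Step 3: compactness.} Given $\phi\in\D$, let $B$ contain all points within distance $1$ of the support of $\nabla\phi$, and put $y^n=\omega_n*(a\rho^n\nabla\phi)$. Then $|y^n|\le Cu^n\mathbf 1_B$ and, for large $n$,
\begin{equation}\label{eq:cen}
\frac{\mathrm d}{\mathrm dt}\int\phi\dd\rho^n_t=\int y^n_t\cdot w^n_t .
\end{equation}
By \eqref{eq:interp} and \eqref{eq:un}, the right-hand side is at most $C(1+\|w_t^n\|_\sigma)^{1+2/p}$ in modulus. Since $1+2/p<2$, \eqref{eq:edin} makes the functions $t\mapsto\int\phi\dd\rho_t^n$ equicontinuous. Sublevel sets of $\KL$ are weakly compact in $L^1$. By the Arzel\`a-Ascoli theorem there is therefore a subsequence with $\rho_t^n\rightharpoonup\rho_t$ in $L^1$ for every $t$, and the limit is narrowly continuous. We may also assume that $w^n\rightharpoonup w$ in $L^2(0,\infty;H^1)$.

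\emph{Step 4: the limit.} For $z\in C_c^1$ we have $SJ_nz\to S(az)$ uniformly. Hence $\langle w_t^n,z\rangle_\sigma\to\int f_t\nabla\cdot(mz)$ for every $t$, with a uniform bound. Using a countable dense family of fields $z$, we see that \eqref{eq:w} holds for almost every $t$. In particular $\|w_t\|_\sigma^2=I(\rho_t)$, and \eqref{eq:edi} follows from \eqref{eq:edin} by lower semicontinuity.

Finally, let $y=a\rho\nabla\phi$. The Fourier transforms $\hat y^n_t(\xi)$ are uniformly bounded and converge pointwise to $\hat y_t(\xi)$. By \eqref{eq:un}, $y^n$ is bounded in $L^2(0,T;L^2)$. Splitting the frequencies at $|\xi|=K$ gives $\limsup_n\|y^n-y\|_{L^2(0,T;H^{-1})}\le C/K$ for every $K$. So $y^n\to y$ strongly in $L^2(0,T;H^{-1})$, and the time integral of \eqref{eq:cen} converges to \eqref{eq:ce}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:identity}]
For $N\ge2$ and $r\in\R$, let $T_N(r)=\min\{N,\max\{1/N,r\}\}$ and $T_\infty(r)=r_+$. Put $\Phi_N(r)=\int_1^r\log T_N(s)\dd s$. Then $0\le\Phi_N\uparrow\Phi$ on $[0,\infty)$.

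\emph{Step 1: renormalisation.} By \eqref{eq:local}, $f\in L^2(0,t;L^2_{\rm loc})$, and $v=aw\in L^2(0,t;H^1_{\rm loc})$. Under these conditions the commutator lemma of \citet{diperna1989}, see also \citet[Lemma 2.3]{lions1996}, states that
\[
\nabla\cdot\big((\omega_n*f)v\big)-\omega_n*\nabla\cdot(fv)\to0\qquad\text{in }L^1(0,t;L^1_{\rm loc}).
\]
Equation \eqref{eq:ce} extends to test functions in $C_c^1$, and so gives $\partial_tf+\nabla\cdot(fv)=fv\cdot\nabla V$. Therefore $f^n=\omega_n*f$ is absolutely continuous in time on $[0,t]$, and $\pi\partial_tf^n+\nabla\cdot(f^nmw)\to0$ in $L^1(0,t;L^1_{\rm loc})$.

Let $b(r)=\Phi_N(r)-r\log N$. On $[0,\infty)$, both $b'(r)$ and $rb'(r)$ are bounded and continuous, and $rb'(r)-b(r)=T_N(r)-1$. Multiply the equation for $f^n$ by $\chi_Rb'(f^n)$, integrate, and let $n\to\infty$. Since $f^n_s\to f_s$ in $L^1_{\rm loc}$ for every $s$, we obtain
\[
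\Big[\int\chi_Rb(f_s)\dd\pi\Big]_{s=0}^{s=t}=\int_0^t\!\!\int fb'(f)\,mw\cdot\nabla\chi_R\dd x\dd s-\int_0^tD_{N,R}(s)\dd s,
\]
where $D_{N,R}=\int T_N(f)\,\nabla\cdot(m\chi_Rw)$. As $R\to\infty$, the first term on the right vanishes by \eqref{eq:cutoff}. The left-hand side tends to $[\int\Phi_N(f_s)\dd\pi]_{s=0}^{s=t}$, because $\int f_s\dd\pi=1$. By monotone and dominated convergence, it remains to show that at each time with $I=I(\rho_s)<\infty$,
\begin{equation}\label{eq:D}
|D_{N,R}|\le C(1+I),\qquad\lim_{N\to\infty}\lim_{R\to\infty}D_{N,R}=I .
\end{equation}

\emph{Step 2: a splitting.} We claim that $f=g+h$ with
\begin{equation}\label{eq:gh}
\|\nabla g\|_\mu+\|h\|_\mu\le CI^{1/2},\qquad\int|h|\,m\,|\nabla U||w|\le C(1+I).
\end{equation}
If $\nabla U$ is bounded, this follows from Lemma \ref{lem:split}. Otherwise $\mu$ satisfies a Poincar\'e inequality, and we let $g\ge0$ be the optimal constant in \eqref{eq:muP}. This gives the first bound. Moreover $g\,\pi(B_1)\le1+\int_{B_1}|h|\dd\pi$, so $\|g\|_\mu+\|f\|_\mu\le C(1+I^{1/2})$.

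By Assumption \ref{ass:U}, the field $e=\nabla U/(1+|\nabla U|^2)^{1/2}$ is bounded with bounded gradient. It satisfies $|\nabla U|\le1+e\cdot\nabla U$. For $u\in\{f,g\}$ and $0\le\zeta\in C_c^1$ we have
\[
\frac12\int um\,(e\cdot\nabla U)\,\zeta=\int um\,\nabla\cdot(e\zeta)-\int u\,\nabla\cdot(me\zeta).
\]
As $u\ge0$, it follows that $\int um|\nabla U|\zeta\le C(\|u\|_\mu+\E(u)^{1/2})\|\zeta\|_{H^1}$. By approximation and Fatou's lemma this holds for $\zeta=|w|$. Since $|h|\le f+g$, the second bound in \eqref{eq:gh} follows.

\emph{Step 3: the limits.} For $2\le N\le\infty$, write
\[
D_{N,R}=\int\big(T_N(f)-T_N(g)\big)\nabla\cdot(m\chi_Rw)-\int\mathbf 1_{\{1/N<g<N\}}\nabla g\cdot m\chi_Rw .
\]
Both integrands are bounded, uniformly in $N$ and $R$, by a constant times
\[
|h|\,m\,\big(|w|+|\nabla w|+|\nabla U||w|\big)+|\nabla g|\,m\,|w| .
\]
By \eqref{eq:gh}, the integral of this function is at most $C(1+I)$. Dominated convergence shows that $D_N=\lim_RD_{N,R}$ exists and that $D_N\to D_\infty$. Finally $T_\infty(f)=f$, so \eqref{eq:w} gives $D_{\infty,R}=\langle w,\chi_Rw\rangle_\sigma\to I$. This proves \eqref{eq:D}.
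\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:slow}]
The argument is a linearisation in the spirit of \citet{otto2000}. Choose a centred $\phi\in\D$ with $\Var_\pi\phi=1$ and $T\E(\phi)<2(1-\theta)^2$. Then $\int\phi\dd\rho_0=\varepsilon$ and $\KL(\rho_0)=\frac12\varepsilon^2+O(\varepsilon^3)$. Suppose that along a sequence $\varepsilon\to0$ there are dissipative solutions with $\KL(\rho_T)\le\theta^2\KL(\rho_0)$. The Donsker-Varadhan inequality gives
\[
\theta\varepsilon\int\phi\dd\rho_T\le\KL(\rho_T)+\log\int e^{\theta\varepsilon\phi}\dd\pi\le\theta^2\varepsilon^2+O(\varepsilon^3).
\]
Together with \eqref{eq:ce}, this implies
\[
(1-\theta)\varepsilon-O(\varepsilon^2)\le\int_0^T\Big|\int\nabla\phi\cdot v_t\dd\pi\Big|\dd t+\int_0^T\!\!\int|\nabla\phi||v_t||f_t-1|\dd\pi\dd t .
\]
By \eqref{eq:edi}, the first term on the right is at most $\E(\phi)^{1/2}(T\,\KL(\rho_0))^{1/2}$.

For the second term, let $B$ be a ball containing the support of $\nabla\phi$. Pinsker's inequality gives $\|f_t-1\|_{L^1(B)}\le C\varepsilon$. For a continuous kernel, $\sup_B|v_t|\le C\|v_t\|_{\Hk^d}$. For a weighted Mat\'ern kernel, $\|v_t\|_{L^2(B)}\le C\|v_t\|_{\Hk^d}$, and \eqref{eq:local} gives $\|f_t-1\|_{L^2(B)}\le C(\|v_t\|_{\Hk^d}+\varepsilon)$. In both cases the second term is $O(\varepsilon^2)$ by \eqref{eq:edi}. Dividing by $\varepsilon$ and passing to the limit, we get $1-\theta\le(T\E(\phi)/2)^{1/2}$, a contradiction.
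\end{proof}

\section{Proofs for Section \ref{sec:reg}}\label{app:reg}

If $\phi\in\D$ and $|\phi|\le\frac14$, then $f=1+\phi-\int\phi\dd\pi$ takes values in $[\frac12,\frac32]$, where $\Phi(r)\ge\frac13(r-1)^2$. So \eqref{eq:loj} implies
\begin{equation}\label{eq:test}
(\Var_\pi\phi)^\alpha\le C\,\E(\phi)\qquad\text{for all }\phi\in\D\text{ with }|\phi|\le\tfrac14 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:cont}]
Let $d\ge2$. By the reproducing property,
\[
\E(\phi)=\sum_{j=1}^d\Big\|\int\partial_j\phi(x)\,k(x,\cdot)\dd\pi(x)\Big\|_{\Hk}^2 .
\]
For $\zeta\in C_c(B_1)$, the map $x\mapsto\zeta(x)k(x,\cdot)$ is continuous with values in $\Hk$. The functions $e^{in\cdot x}$, $n\in\mathbb Z^d$, are orthogonal with equal norms on a period cube containing $B_1$. Bessel's inequality in the complexification of $\Hk$ gives
\[
\sum_{n\in\mathbb Z^d}\Big\|\int e^{in\cdot x}\zeta(x)k(x,\cdot)\dd x\Big\|_{\Hk}^2\le C\int\zeta(x)^2k(x,x)\dd x<\infty .
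\]
Fix a nonzero $\eta\in C_c^\infty(B_1;[0,\frac18])$ and put
\[
\phi_n=\eta\,(\cos(n\cdot x)-c_n),\qquad c_n=\frac{\int\eta\cos(n\cdot x)\dd\pi}{\int\eta\dd\pi}.
\]
Then $\phi_n$ is centred, $|\phi_n|\le\frac14$ and $\sum_nc_n^2<\infty$. Applying Bessel's inequality with $\zeta=\pi\eta$ and $\zeta=\pi\partial_j\eta$ shows that
\[
\sum_{n\ne0}|n|^{-2}\E(\phi_n)<\infty .
\]
For $d\ge2$ the series $\sum_{n\neq0}|n|^{-2}$ diverges, so $\E(\phi_n)\to0$ along a sequence with $|n|\to\infty$. On the other hand, $\Var_\pi\phi_n\to\frac12\|\eta\|_\pi^2>0$. Thus $\lambda_k=0$, \eqref{eq:test} fails, and Lemma \ref{lem:slow} applies for all $T$ and $\theta$.

Let $d=1$. Hoeffding's formula for the variance reads
\[
\Var_\pi\phi=\iint\phi'(x)\phi'(y)\big(F(\min\{x,y\})-F(x)F(y)\big)\dd x\dd y .
\]
Therefore
\[
\E(\phi)-\lambda\Var_\pi\phi=\iint\phi'(x)\,(k-\lambda k_\pi)(x,y)\,\phi'(y)\dd\pi(x)\dd\pi(y).
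\]
As $\phi$ ranges over $\D$, its derivative ranges over $C_c^\infty(\R)$. Since $k-\lambda k_\pi$ is continuous and $\pi>0$, all these integrals are nonnegative exactly when $k-\lambda k_\pi$ is positive semi-definite.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:smooth}]
Take $\phi_n=\eta\cos(nx_1)$ with $\eta$ as above. By \eqref{eq:osc}, the sequence $m\nabla\phi_n$ is bounded in $H^{-1}$ and tends to zero in $H^{-2}$. For every $\delta>0$ we have $\hat H\le\delta\langle\xi\rangle^{-2}+C_\delta\langle\xi\rangle^{-4}$. By Plancherel's theorem, $\E(\phi_n)\to0$, while $\Var_\pi\phi_n\to\frac12\|\eta\|^2_\pi$. So $\lambda_k=0$ and \eqref{eq:test} fails.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:convex}]
We work in the variable $q$, and subscripts denote partial derivatives. Put $u=\pi v$, $p=f\Psi_q$ and $s=u_q=v'-V'v$. The last equation in \eqref{eq:geo} becomes $u(q)=\int_0^1(\min\{q,r\}-qr)\,p(r)\dd r$. Thus $-u_{qq}=p$ and $u(0)=u(1)=0$, and
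\[
\|v\|_{\Hk}^2=\int_0^1up\dd q=\int_0^1s^2\dd q .
\]
The first two equations become $f_t+(fu)_q=0$ and $\Psi_t+u\Psi_q=0$. They imply $p_t+up_q+2sp=0$. Since $p=-s_q$, this says that $s_t+us_q+\frac12s^2$ does not depend on $q$. Integrating over $[0,1]$, and using $\int_0^1s\dd q=0$ and $\int_0^1us_q\dd q=-\int_0^1s^2\dd q$, identifies the constant:
\[
s_t+us_q=-\tfrac12s^2-\tfrac12\|v\|_{\Hk}^2 .
\]
Now $\KL(\rho)=\int_0^1f\log f\dd q$ has first time derivative $-\int_0^1fs\dd q$ and second time derivative $-\int_0^1f(s_t+us_q)\dd q$. The claim follows because $\int_0^1f\dd q=1$.
\end{proof}

\section{Proofs for Section \ref{sec:tails}}\label{app:tails}

\begin{proof}[Proof of Theorem \ref{thm:light}]
The assumptions give $|\nabla V|\le C\jx$, and $V(x)\asymp|x|^2$ for large $|x|$. In cases 1 and 2, $U$ is bounded below, $\nabla^2U$ is bounded, and $x\cdot\nabla U\ge|x|$ for large $|x|$. These properties imply that $\mu$ is finite and satisfies a Poincar\'e inequality \citep{bakry2008}. So Assumptions \ref{ass:U} and \ref{ass:tame} hold. In both cases $1/a\in L^2$. If $c$ is the optimal constant in \eqref{eq:muP}, then $|1-c|=|\int(f-c)\dd\pi|\le\|1/a\|_{L^2}\|f-c\|_\mu$. Hence
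\begin{equation}\label{eq:l2}
\|a(\rho-\pi)\|_{L^2}=\|f-1\|_\mu\le C\,I(\rho)^{1/2}.
\end{equation}

1. Let $p=2/\alpha\in(1,2)$. Then $\Phi(r)\le C|r-1|^p$, and H\"older's inequality gives
\[
\KL(\rho)\le C\|f-1\|_\mu^p\Big(\int\big(\pi\mu^{-p/2}\big)^{2/(2-p)}\Big)^{1-p/2}.
\]
Here $\pi\mu^{-p/2}=\pi^{1-(1-\gamma)p}$, and the exponent is positive because $\alpha>2-2\gamma$. The integral is therefore finite, and \eqref{eq:l2} gives \eqref{eq:loj}.

2. We have $\Phi(r)\le|r-1|(1+\log_+r)$ and $\log_+f\le\sqrt\rho+C\jx^2$. Since $a\ge1$ and $\int\rho=1$,
\[
\KL(\rho)\le\int|\rho-\pi|\big(\sqrt\rho+C\jx^2\big)\le\|a(\rho-\pi)\|_{L^2}\big(1+C\|\jx^{2-\beta}\|_{L^2}\big).
\]
The last norm is finite for $\beta>\frac d2+2$, and \eqref{eq:l2} gives $\KL(\rho)^2\le C\,I(\rho)$.

In both cases, Proposition \ref{prop:identity} yields $\frac{\mathrm d}{\mathrm dt}\KL(\rho_t)\le-C^{-1}\KL(\rho_t)^\alpha$ for almost every $t$. Integration gives the stated decay.

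3. Fix a nonzero $\eta\in C_c^\infty(B_1;[0,\frac14])$ and put $\phi_z=\eta(\cdot-z)$. For large $|z|$ we have $|V-V(z)|\le C|z|$ on $B_1(z)$, and $\pi(B_1(z))\le\frac12$. Hence
\[
\Var_\pi\phi_z\ge\tfrac12\|\phi_z\|_\pi^2\ge e^{-V(z)-C|z|}
\]
and
\[
|\E(\phi_z)|\le C\|H\|_{L^1(B_2)}\sup_{B_1(z)}(a\pi)^2\le e^{-(2-2\gamma)V(z)+C|z|}.
\]
Since $V$ grows quadratically, \eqref{eq:test} fails as $|z|\to\infty$ whenever $\alpha<2-2\gamma$.
\end{proof}

\end{document}
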